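# The Adaptive Lasso at the Fisher Information Limit

Claude

*Autonomous unpublished manuscript*

The adaptive lasso matches an oracle that knows the relevant predictors and applies least squares. We show that an iterated adaptive lasso, applied to modified responses, matches a stronger oracle that also knows the error distribution. No moment, symmetry or smoothness condition is imposed on that distribution. The design is deterministic, the number of predictors may far exceed the sample size, and the number of relevant predictors may be within logarithmic factors of it. The procedure identifies the true model, and every contrast of its estimates is asymptotically normal with variance equal to the information bound. The error variance is also replaced by the inverse Fisher information in the signal strength needed for selection. Lower bounds for regular error densities and bounded designs show that this signal strength has the optimal order, and the optimal constant when the design is nearly orthogonal on sparse vectors.

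KEY WORDS: Adaptive estimation; Bias reduction; Fisher information; Lasso; Oracle procedure; Variable selection.

## 1. INTRODUCTION

A variable selection method is judged by how weak a signal it can find and by how accurately it estimates what it has found. In linear regression, both are usually measured against the error variance. Unless the errors are normal, this understates what the data allow.

Consider the model
$$y_i=\alpha+x_i^T\beta^*+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with $x_i\in\mathbb R^p$ and $p\ge2$. Let $X$ have rows $x_i^T$, and put $C=X^TX/n$. Write $\mathcal A=\{j:\beta_j^*\ne0\}$ and $p_0=|\mathcal A|\ge1$, and let $C_{11}$ be the block of $C$ indexed by $\mathcal A$. For fixed $p$ and errors of finite variance $\sigma^2$, Zou (2006, thm. 2) proved that the adaptive lasso has the oracle properties of Fan and Li (2001). It selects $\mathcal A$ with probability tending to 1, and its limiting covariance is $\sigma^2C_{11}^{-1}$.

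Let $\mathcal I=\int f'^2/f$ if the errors have an absolutely continuous density $f$, and let $\mathcal I=\infty$ otherwise. Put $\sigma_*^2=1/\mathcal I$. An oracle that knows both $\mathcal A$ and $f$ faces the information bound $\sigma_*^2C_{11}^{-1}$. We always have $\sigma_*^2\le\sigma^2$, and the inequality is strict for nondegenerate nonnormal errors. The ratio $\sigma^2/\sigma_*^2$ is 2 for Laplace errors, can be arbitrarily large for normal mixtures, and is infinite for Cauchy errors. We therefore look for one procedure that, without knowing the error distribution, does both of the following:

- Selects $\mathcal A$ at the weakest signal for which this is possible when $f$ is known
- Estimates every contrast of $\beta^*_{\mathcal A}$ with the variance given by $\sigma_*^2C_{11}^{-1}$.

Earlier work has approached these goals separately. Huang, Ma, and Zhang (2008) and Zou and Zhang (2009) extended the oracle properties to growing $p$. Zhang (2013) and Fan, Liu, Sun, and Zhang (2018) used repeated reweighting to reach signals of order $\sigma\sqrt{(\log p)/n}$. For normal errors and uncorrelated predictors, the exact selection boundary is $\sigma(\sqrt{2\log p}+\sqrt{2\log p_0})/\sqrt n$; see Genovese, Jin, Wasserman, and Yao (2012), Butucea, Ndaoud, Stepanova, and Tsybakov (2018), and Ndaoud and Tsybakov (2020). Ndaoud (2020) obtained sharp results for deterministic designs with a vanishing restricted isometry constant. His noise level is a sub-Gaussian parameter, which is at least $\sigma$.

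On the side of efficiency, adaptation to $f$ in fixed dimension goes back to Stone (1975) and Bickel (1982). Zou and Yuan (2008) and Fan, Fan, and Barut (2014) proved oracle properties for quantile losses, and Loh (2021) showed that a one-step estimator is efficient when it uses the true score. The closest work is that of Bradic, Fan, and Wang (2011), who combined a weighted lasso with a data-driven mixture of convex losses. They proved asymptotic normality for $p_0=O(n^{\alpha_0})$ with $\alpha_0<2/3$. However, convex losses are generally inefficient when $f$ is not log-concave (Feng, Kao, Xu, and Samworth 2024). The one-step estimator with which Bradic et al. removed convexity requires $p_0=o(n^{1/3})$, and it leaves the selected model unchanged.

In this article we reach both goals with one procedure, for deterministic designs and nearly linear sparsity. There are two main obstacles. First, with skewed errors a nonlinear score can create a bias of order $p_0/n$ (Huber 1973; Mammen 1989), which exceeds the standard error once $p_0\gg\sqrt n$. Second, at the weakest signals an inefficient preliminary method cannot be relied on to find $\mathcal A$. Selection and bias removal must therefore be carried out together.

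Several ingredients are borrowed. Zero–one weights are those of Zhang (2013), and thresholding after a gradient step follows Foucart (2011) and Ndaoud (2020). The criterion for estimating the score appears in Cox (1985) and Bradic et al. (2011). Differencing to symmetrize errors is familiar from rank regression (Wang, Peng, Bradic, Li, and Wu 2020). Taylor expansion with independent unbiased estimators is taken from Koltchinskii and Li (2023). Our contribution is a working response built from these devices, together with a proof that it is accurate for all $p$ coordinates at once and stable under errors in the current model.

Section 2 gives the lower bounds. Section 3 defines the procedure and states its oracle properties. Section 4 treats random predictors, and Section 5 concludes. All proofs are in the Appendix.

## 2. THE FISHER INFORMATION LIMITS VARIABLE SELECTION

The design, the coefficients, $p$ and $p_0$ may all vary with $n$. We assume throughout:

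(a) Model (1) holds with $X$ deterministic and with $\epsilon_1,\dots,\epsilon_n$ iid from a distribution $F$ that does not depend on $n$.

Call $F$ *regular* if it has a positive, absolutely continuous density $f$ such that
$$|\log f(x+u)-\log f(x)|\le |u|M(x)\quad\text{for }|u|\le1,\qquad EM(\epsilon_1)^2<\infty .$$
The normal, Laplace, logistic, Student and Cauchy distributions are regular, as are finite normal mixtures. Regularity is used only for the lower bounds. Define
$$b^*=\frac{\sqrt{2\log p}+\sqrt{2\log p_0}}{\sqrt{n\mathcal I}},\tag{2}$$
and let $\Theta(b)$ be the set of vectors with $p_0$ entries equal to $b$ and all other entries 0.

**Theorem 1 (Necessary signal strength).** Assume (a) with $F$ regular. Suppose that the entries of $X$ are uniformly bounded, $C_{jj}\le1$, $p\to\infty$, $\log p=o(n)$ and $p_0\le p/2$. Fix $0<\delta<1$, and let $\hat{\mathcal A}$ be any selector, which may use $F$, $\alpha$, $p_0$ and $b$.

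1. If $b=(1-\delta)\sqrt{2\log p/(n\mathcal I)}$, then $\limsup_n\min_{\beta^*\in\Theta(b)}P(\hat{\mathcal A}=\mathcal A)\le(1-\delta)^2$.
2. If $\max_{j,k}|(C-\mathrm{Id})_{jk}|\to0$ and $b=(1-\delta)b^*$, then $\min_{\beta^*\in\Theta(b)}P(\hat{\mathcal A}=\mathcal A)\to0$.

The variance plays no role in these bounds. We next show that they can be attained without knowing $F$.

## 3. EFFICIENT ADAPTIVE LASSO

### 3.1 Definition

The procedure uses an upper bound $s$ on the model size, with $p_0\le s\le p$, a number of folds $K\ge3$, and a margin $\mu>0$. Put $L=\log(pK)$ and $t=\sqrt{L/n}$. Ties are resolved by any fixed measurable rule.

*Pilot estimates.* Let $n_1=\lfloor n/2\rfloor$, and draw a uniformly random bijection $\pi$ from $\{1,\dots,n_1\}$ to $\{n_1+1,\dots,2n_1\}$. Assign the pairs $(j,\pi(j))$ independently and uniformly to the $K$ folds. An unpaired observation goes to fold 1. Let $P_l$ be the set of $j\le n_1$ assigned to fold $l$, and let $d_j=x_j-x_{\pi(j)}$. For $T\subset\{1,\dots,p\}$, define
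$$Q_l(b)=\frac1n\sum_{j\in P_l}\log\cosh\big(y_j-y_{\pi(j)}-d_j^Tb\big),\qquad \tilde\beta_l(T)=\arg\min_{\operatorname{supp}(b)\subset T}Q_l(b).$$
The starting estimate is $\beta^{(0)}=\arg\min_b\{Q_1(b)+6t\|b\|_1\}$.

*The score.* Let $\phi(x)$ be the vector with components $\cos(kx/K)$ and $\sin(kx/K)$, $k=1,\dots,K^2$. Define
$$G=\operatorname{cov}\phi(\epsilon_1)+K^{-1}\mathrm{Id},\qquad g=E\phi'(\epsilon_1),$$
$$\sigma_n^2=(g^TG^{-1}g)^{-1},\qquad\theta=\sigma_n^2G^{-1}g,\qquad\psi=\theta^T\phi .$$
Replacing $F$ by the empirical distribution of the residuals $y_i-x_i^T\beta^{(0)}$ gives $\hat G,\hat g,\hat\sigma,\hat\theta$ and $\hat\psi$. (If $\hat g=0$, the procedure returns 0.)

*Working responses.* Fix a compactly supported $C^2$ function $\chi_0$ with $\chi_0(x)=x$ on $[-1,1]$ and $|\chi_0(x)|\le|x|$ everywhere. Put $\chi(x)=\chi_0(Kx)/K$ and $q=K-2$. For a smooth function $\varphi$, let
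$$\mathcal T\varphi(e_0,\dots,e_q)=\sum_{k=0}^q\frac{\varphi^{(k)}(e_0)}{k!}\prod_{m=1}^k\chi(e_m-e_0).\tag{3}$$
For observation $i$ in fold $l$, the other folds supply the residuals
$$e_{im}=y_i-x_i^T\tilde\beta_{l+1+m}(T),\qquad m=0,\dots,q,$$
with fold indices taken modulo $K$. The working response is
$$z_i(T)=y_i-e_{i1}+\mathcal T\hat\psi(e_{i0},\dots,e_{iq}).\tag{4}$$
It is designed to behave like $x_i^T\beta^*+\psi(\epsilon_i)$, whose variance tends to $\sigma_*^2$.

**Algorithm 1 (The efficient adaptive lasso).**

1. Put $\nu=\hat\sigma\sqrt{2L/n}$, and let $T_0$ index the $s$ largest values of $|\beta^{(0)}_j|$.
2. For $k=0,\dots,K$, set $\hat w_j=1\{j\notin T_k\}$ and solve
$$\hat b^{(k)}=\arg\min_b\ \frac1{2n}\|z(T_k)-Xb\|^2+3\nu\sum_{j=1}^p\hat w_j|b_j| .\tag{5}$$
Then compute $\check b=\hat b^{(k)}+X^T\{z(T_k)-X\hat b^{(k)}\}/n$ and set $T_{k+1}=\{j:|\check b_j|>(1+2\mu)\nu\}$.
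3. Return $\hat\beta=\hat b^{(K)}$ and $\hat{\mathcal A}=\{j:\hat\beta_j\ne0\}$.

The updated weights are the limit, as $\gamma\to\infty$, of the capped adaptive lasso weights $\min[1,\{(1+2\mu)\nu/|\check b_j|\}^\gamma]$.

### 3.2 Oracle Properties

Let $\mathcal S$ be the set of unit vectors with at most $s$ nonzero entries, and let $N=\lceil s\log p\rceil$. Define
$$\omega=\sup_{u,v\in\mathcal S}|u^T(C-\mathrm{Id})v|,\qquad \rho=\sup_{v\in\mathcal S}\ \max_{|J|\le N}\ \frac1n\sum_{i\in J}(x_i^Tv)^2 .$$
We need two conditions on the design:

(b) The columns of $X$ are centered, $C_{jj}\le1$, and $\omega$ is bounded. For a constant $\kappa>0$, we have $v^TCv\ge\kappa\|v\|^2$ on the cone $\mathcal C=\{v:\|v\|_1\le5\sqrt s\|v\|\}$.

(c) $K\to\infty$, $K\ge\log s$, and $K^{a_0}\rho\to0$.

Condition (b) is a restricted eigenvalue condition of the form used by Bellec, Lecué, and Tsybakov (2018). It does not require $\omega$ to be small, and it involves no irrepresentable condition. Condition (c) is of Lindeberg type. It says that no $N$ observations carry an appreciable share of the information in a sparse direction. A sequence $K$ satisfying (c) exists whenever $\rho(\log2s)^{a_0}\to0$.

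**Theorem 2 (Efficient oracle properties).** There is a numerical constant $a_0$ for which the following holds. Assume (a)–(c), with $F$ arbitrary, and let $\max(1/K,\,36\omega/\kappa)\le\mu\le K$. Suppose that, for some constant $\bar\sigma>\sigma_*$,
$$\min_{j\in\mathcal A}|\beta_j^*|\ \ge\ \frac{\bar\sigma}{\sqrt n}\left\{(1+3\mu)\sqrt{2\log(pK)}+\sqrt{2\kappa^{-1}\log(p_0K)}\right\}.\tag{6}$$
Then $\hat\sigma\to_p\sigma_*$, and the efficient adaptive lasso has these properties:

1. Selection consistency: $P(\hat{\mathcal A}=\mathcal A)\to1$.
2. Efficiency: for every deterministic sequence of nonzero $u\in\mathbb R^{p_0}$,
$$\frac{\sqrt n\,u^T(\hat\beta_{\mathcal A}-\beta^*_{\mathcal A})}{(u^TC_{11}^{-1}u)^{1/2}}\to_d \mathrm N(0,1/\mathcal I).$$
3. Simultaneous linearization:
$$\sqrt n\,\Big\|\hat\beta_{\mathcal A}-\beta^*_{\mathcal A}-C_{11}^{-1}\frac1n\sum_ix_{i,\mathcal A}\,\psi(\epsilon_i)\Big\|_\infty\to_p0 .$$

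*Remark 1.* The errors may be skewed, multimodal or discrete, and they need not have a mean. If $\mathcal I=\infty$, then $\bar\sigma$ may be any positive constant, and the limit in part 2 is the point mass at 0.

*Remark 2.* The bound $s$ can be any size at which the design conditions hold, and (6) involves the true size $p_0$. When $s\to\infty$, we may take $K=\lceil\log s\rceil$, so the value of $a_0$ is not needed to run the algorithm.

*Remark 3.* Because the sequence $\beta^*$ is arbitrary, the conclusions hold uniformly over the coefficients satisfying (6). They are pointwise in $F$. As with other oracle results, they do not extend to arbitrarily small nonzero coefficients (Pötscher and Schneider 2009).

### 3.3 Minimax Optimality

Suppose that $p\to\infty$ and $\mathcal I<\infty$. Replacing $K$ by $\min(K,\lceil\log p\rceil)$ preserves (c). With $\mu$ constant, (6) then asks for a signal of order $\sqrt{\log p/(n\mathcal I)}$, with a multiplier that does not depend on $F$. Part 1 of Theorem 1 shows that this order cannot be improved. For nearly orthogonal designs, we also obtain the exact constant.

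**Corollary 1 (Sharp boundary).** Assume (a)–(c) with $\mathcal I<\infty$, $p\to\infty$ and $\omega\to0$. Take $K\le\lceil\log p\rceil$, and let $\mu\to0$ with $\mu\ge\max(1/K,72\omega)$. For every $\delta>0$, the conclusions of Theorem 2 hold whenever
$$\min_{j\in\mathcal A}|\beta_j^*|\ge(1+\delta)b^*.$$
If also $F$ is regular, the entries of $X$ are bounded and $p_0\le p/2$, then for $0<\delta<1$ no selector is uniformly consistent over $\Theta((1-\delta)b^*)$, even when $F$ is known.

In this setting, ignorance of $F$ costs nothing to first order. Relative to the boundary expressed through $\sigma$, the squared signal needed for selection falls by the factor $\sigma^2\mathcal I$.

### 3.4 A Fixed Number of Predictors

**Corollary 2.** Assume (a) with $p$ and $\beta^*$ fixed. Let the columns be centered and scaled so that $C_{jj}\le1$. Suppose that $C$ tends to a positive definite matrix $C^\infty$ and that $\max_i\|x_i\|^2/n\to0$. Take $s=p$, and let $\mu=K\to\infty$ sufficiently slowly. Then $P(\hat{\mathcal A}=\mathcal A)\to1$ and
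$$\sqrt n(\hat\beta_{\mathcal A}-\beta^*_{\mathcal A})\to_d\mathrm N\big(0,\ \mathcal I^{-1}(C^\infty_{11})^{-1}\big).$$

The condition on $\max_i\|x_i\|$ follows from the convergence of $C$ when the rows form a single sequence. Thus we recover the conclusions of Zou (2006, thm. 2) with $1/\mathcal I$ in place of $\sigma^2$ and with no moment assumption. For fixed $p$, one could also select first and then apply a classical adaptive estimator. The new content of Theorem 2 lies in weak signals and large models.

### 3.5 Computations and Standard Errors

Every optimization in Algorithm 1 is convex. After the starting fit, it solves $K+1$ weighted lasso problems and $K(K+1)$ smooth unpenalized problems. With probability tending to 1, each of the latter has at most $2s$ variables.

When $\mathcal I<\infty$, Theorem 2 justifies the covariance estimate $\hat\sigma^2(X_{\hat{\mathcal A}}^TX_{\hat{\mathcal A}})^{-1}$ and the usual normal confidence intervals for contrasts.

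## 4. EXTENSION TO RANDOM PREDICTORS

The design conditions hold for standard random designs up to nearly linear sparsity.

**Proposition 1.** Let the raw predictors be iid and independent of the errors. Suppose that they have mean 0 and covariance $\Sigma$, with unit diagonal and smallest eigenvalue bounded away from 0, and that their projections on unit vectors are uniformly sub-Gaussian. Let $X$ be obtained by centering and standardizing the columns. If
$$s\,(\log p)\,(\log2s)^{2a_0}=o(n),\tag{7}$$
then (b) holds with probability tending to 1, and (c) holds in probability for a deterministic choice of $K$. If $\Sigma=\mathrm{Id}$, then also $\omega\to_p0$.

Theorem 2 therefore applies conditionally on $X$. When $p$ is polynomial in $n$, it allows $p_0$ as large as $n$ divided by a power of $\log n$. Designs of independent random signs satisfy the design assumptions in both halves of Corollary 1.

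## 5. CONCLUSION

With suitable working responses, the adaptive lasso can be iterated so that it performs as if both the true model and the error distribution were known. The inverse Fisher information then governs selection as well as estimation. The results are asymptotic, and we have not optimized the exponent $a_0$ or studied finite-sample performance. For strongly correlated designs, we obtain the optimal order of the selection boundary but not its exact constant.

## APPENDIX: PROOFS

### Proof of Theorem 1

Let $\xi_i(u)=\log f(\epsilon_i+u)-\log f(\epsilon_i)$. By dominated convergence, $\xi_i(u)/u\to(f'/f)(\epsilon_i)$ in $L^2$ as $u\to0$. Put $W=e^{\xi_i(u)/2}-1$. Because $\sqrt f$ has a square-integrable derivative, $W/u$ also converges in $L^2$. Moreover,
$$Ee^{\xi_i}=1,\qquad 0\le e^{\xi_i}-1-\xi_i\le2W^2+\xi_i^2/4 .$$
Uniform integrability now gives, as $u,u'\to0$,
$$E\xi_i(u)=-\mathcal Iu^2/2+o(u^2),\qquad\operatorname{cov}\{\xi_i(u),\xi_i(u')\}=\mathcal Iuu'+o(u^2+u'^2).$$
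In both parts, $b\to0$ and $A^2:=n\mathcal Ib^2$ is of order $\log p$.

For part 1, fix $p_0-1$ active indices and let the last one range over the remaining indices, of which there are at least $p/2$. Each resulting distribution has Kullback–Leibler divergence at most $(1+o(1))A^2/2$ from the distribution with the last index omitted. Because $A^2/2=(1-\delta)^2\log p$, Fano's inequality gives the claim.

For part 2, maximum likelihood over $\Theta(b)$ maximizes the average probability of success. It suffices to show that, uniformly in the truth, some other member of $\Theta(b)$ has strictly larger likelihood with probability tending to 1. Exchanging $j\in\mathcal A$ for $k\notin\mathcal A$ gives the log-likelihood ratio
$$\Lambda_{jk}=\sum_i\xi_i\big(b(x_{ij}-x_{ik})\big),\qquad E\Lambda_{jk}=-(1+o(1))A^2,$$
uniformly in $(j,k)$.

Let $Y_i$ be the vector of centered $i$th summands, indexed by $(j,k)$. Then $\|Y_i\|_\infty\le O(b)\{M(\epsilon_i)+EM(\epsilon_1)\}$. Let $Y_i'$ have entries $\sqrt{\mathcal I}\,b(x_{ij}-x_{ik})Z_i$, where the $Z_i$ are independent standard normal variables. The two covariance matrices differ entrywise by $o(b^2)$.

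We use Lindeberg replacement with a smoothed maximum, as in Chatterjee (2005). The function $\tau^{-1}\log\sum_{jk}e^{\tau y_{jk}}$ is within $2\tau^{-1}\log p$ of the maximum. Its second and third partial derivatives have absolute sums at most $2\tau$ and $6\tau^2$. For fixed $\tau$, replacing $Y_i$ by $Y_i'$ therefore changes its expectation by at most
$$o(b^2)+O\big(E\min\{\|Y_i\|_\infty^2,\|Y_i\|_\infty^3\}\big)+O(b^3)=o(b^2).$$
Summing over $i$ and then letting $\tau\to\infty$ shows that the expected maxima of $\sum_iY_i$ and $\sum_iY_i'$ differ by $o(A^2)$.

The latter expected maximum is $A\{E\max_{j\in\mathcal A}V_j+E\max_{k\notin\mathcal A}(-V_k)\}$, where $V\sim\mathrm N(0,C)$. By the Sudakov–Fernique inequality, this is at least
$$(1-o(1))A\big(\sqrt{2\log p_0}+\sqrt{2\log p}\big)=(1-o(1))A^2/(1-\delta).$$
Thus $E\max\Lambda_{jk}\ge\{\delta/(1-\delta)-o(1)\}A^2$. The Efron–Stein inequality gives $\operatorname{var}(\max\Lambda_{jk})=O(nb^2)=O(A^2)$. Hence $\max\Lambda_{jk}>0$ with probability tending to 1. ∎

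### Preliminaries for Theorem 2

We write $A\lesssim B$ if $A\le K^cB$ for all large $n$, where $c$ is a numerical constant that does not depend on $a_0$. Because $K\to\infty$, this absorbs constants depending on $F$, $\kappa$, $\chi_0$ and the bound on $\omega$. Only finitely many exponents occur. We take $a_0$ so large that each quantity below that is $\lesssim\rho^{1/4}$ tends to 0. "With high probability" means with probability tending to 1.

We absorb $\alpha$ into the errors. This multiplies $\phi(\epsilon_i)$ and $\phi'(\epsilon_i)$ by an orthogonal matrix. It leaves unchanged $\sigma_n$, the variables $\psi(\epsilon_i)$, and the differences $\eta_j=\epsilon_j-\epsilon_{\pi(j)}$.

Besides the Hoeffding and Bernstein inequalities, we use three standard facts.

(I1) Let $Z$ be a function of independent uniform signs, and let $Z^{(j)}$ be its value after the $j$th sign is reversed. If $\sum_j(Z^{(j)}-Z)^2\le v$ everywhere, then $P(|Z-EZ|>x)\le2e^{-x^2/v}$ (Boucheron, Lugosi, and Massart 2013, thm. 5.3).

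(I2) If $a_{jk}\in[0,1]$, $\pi$ is a uniform permutation and $Z=\sum_ja_{j\pi(j)}$, then $P(|Z-EZ|\ge x)\le2\exp\{-x^2/(4EZ+2x)\}$ (Chatterjee 2007, prop. 1.1).

(I3) The squared operator norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum.

Put $r=\sqrt{N/n}$ and $R=\sqrt\rho/r$. Because $\rho\ge\kappa\min(1,N/n)$, we have $r\le\sqrt s\,t\lesssim r\lesssim\sqrt\rho$.

Let $\|v\|_*=\|v\|+\|v\|_1/\sqrt s$. Splitting $v$ into blocks of size $s$, in decreasing order of magnitude, shows that any seminorm of $v$ is at most $\|v\|_*$ times its supremum over $\mathcal S$. In particular,
$$\|Xv\|^2\le(1+\omega)n\|v\|_*^2,\qquad\max_i|x_i^Tv|\le\sqrt{n\rho}\,\|v\|_* .$$
The cone $\mathcal C$ contains all $2s$-sparse vectors, and $\|v\|_*\le6\|v\|$ on $\mathcal C$.

If $\|v\|_*\le1$, then fewer than $N$ of the numbers $|x_i^Tv|$ exceed $R$, and the squares of these sum to at most $n\rho$. Consequently, for all $v\in\mathbb R^p$ and $u\in\mathbb R^n$,
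$$\frac1n\sum_i(x_i^Tv)^2\min(1,u_i^2)\le\rho\|v\|_*^2\,(1+\|u\|^2/N).\tag{A.1}$$
Up to factors of at most 4, the same statements hold for the matrix $D$ with rows $d_j^T$.

Choose $M_0$ with $P(|\eta_1|\le M_0)\ge1/2$. Let $\mathcal E_l$ be the event that
$$\frac1n\sum_{j\in P_l,\ |\eta_j|\le M_0}(d_j^Tv)^2\ge\frac{\kappa}{5K}\|v\|^2\quad\text{for all }v\in\mathcal C .$$
Given the pairs and folds, $\mathcal E_l$ depends only on $|\eta_j|$, $j\in P_l$.

**Lemma A.1.** (i) Let $\xi_i$ be independent and centered, with $|\xi_i|\le1$. For large $n$, with probability at least $1-e^{-K}$,
$$\Big|\frac1n\sum_i\xi_i(x_i^Tu)(x_i^Tv)\Big|\lesssim\sqrt\rho\,\|u\|_*\|v\|_*\quad\text{for all }u,v .$$
Conditionally on $\pi$, the same holds for $D$.

(ii) With high probability, all of the events $\mathcal E_l$ occur.

*Proof.* For (i), it suffices to consider $u,v\in\mathcal S$. At the cost of a factor 2, we may restrict them to $1/4$-nets of the coordinate spheres, which leaves at most $(9p)^{2s}\le e^{9N}$ pairs. For each pair, the terms with $|x_i^Tu|>R$ contribute $O(\sqrt\rho)$ by the Cauchy–Schwarz inequality. By Hoeffding's inequality, the other terms contribute more than $K\sqrt\rho$ with probability at most $2\exp\{-K^2N/(2+2\omega)\}$. A union bound proves (i).

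For (ii), put $\Pi(u,v)=n^{-1}\sum_j(x_j^Tu)(x_{\pi(j)}^Tv)$. For $u,v\in\mathcal S$, setting to 0 the factors that exceed $R$ in absolute value changes $\Pi$ by $O(\sqrt\rho)$. Apply (I2) to the positive and negative parts of the truncated products, divided by $R^2$. Here $EZ\le(1+\omega)N/\rho$, and we take $x=KN/\sqrt\rho$. The exponent is again of order $K^2N$. The same nets show that, with high probability,
$$|\Pi(u,v)-E\Pi(u,v)|\lesssim\sqrt\rho\|u\|_*\|v\|_*\quad\text{for all }u,v.$$

Let $S_1$ and $S_2$ be the sums of $x_i^Tv$ over the two halves of the paired sample. By centering, $S_1+S_2$ is 0 or $-x_n^Tv$. Hence $E\Pi(v,v)=S_1S_2/(nn_1)\le\rho\|v\|_*^2$. It follows that, on $\mathcal C$,
$$\|Dv\|^2/n\ge v^TCv-\rho\|v\|_*^2-2\Pi(v,v)\ge\kappa\|v\|^2/2 .$$
Now apply (i) to $D$ with the centered indicators of $\{j\in P_l,\ |\eta_j|\le M_0\}$. These events have probability at least $1/(2K)$, which proves (ii). ∎

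We record two consequences. Suppose that $\mathcal E_l$ occurs and $\|b-\beta^*\|_*\le\rho^{-1/4}r$. By (A.1), the pairs with $|d_j^T(b-\beta^*)|>1$ contribute $O(\sqrt\rho)\|v\|^2$ to the sum defining $\mathcal E_l$. For the other pairs in that sum, the second derivative of $\log\cosh$ is at least $\cosh^{-2}(M_0+1)$. Thus, for a constant $c_0>0$,
$$v^T\nabla^2Q_l(b)v\ge c_0\|v\|^2/K\qquad\big(v\in\mathcal C,\ \|b-\beta^*\|_*\le\rho^{-1/4}r\big).\tag{A.2}$$

Next let $|T\cup\mathcal A|\le2s$. On $\mathcal E_l$, the function $Q_l$ is strictly convex and coercive on vectors supported in $T$. Suppose that $b$ is supported in $T$ and $\|b-\beta^*\|+\|\nabla_TQ_l(b)\|\lesssim r$. Applying (A.2) along rays from $b$ gives
$$\|\tilde\beta_l(T)-b\|\le(K/c_0)\|\nabla_TQ_l(b)\| .\tag{A.3}$$

**Lemma A.2.** We have $\sigma_n^2\to\sigma_*^2$, $\operatorname{var}\psi(\epsilon_1)\to\sigma_*^2$ and $\|\theta\|\lesssim1$. With high probability,
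$$\max_l\|\nabla Q_l(\beta^*)\|_\infty\le3t,\qquad\|\beta^*_{\mathcal A\setminus T_0}\|\le K^2\sqrt s\,t,$$
$$\min(\sigma_n,\hat\sigma)\ge K^{-5/2},\qquad\|\hat\theta-\theta\|+|\hat\sigma/\sigma_n-1|\lesssim\sqrt\rho .$$

*Proof.* The vector $\theta$ minimizes $\operatorname{var}\{\theta^T\phi(\epsilon_1)\}+\|\theta\|^2/K$ subject to $\theta^Tg=1$, and the minimum is $\sigma_n^2$. If $\mathcal I<\infty$, then integration by parts and the Cauchy–Schwarz inequality give $1=(E\psi')^2\le\mathcal I\operatorname{var}\psi$. So in all cases $\sigma_*^2\le\operatorname{var}\psi\le\sigma_n^2$.

For the reverse bound, recall that $\mathcal I=\sup(E\varphi')^2/E\varphi^2$ over compactly supported $C^1$ functions with $E\varphi^2>0$ (Huber 1981, def. 4.1 and thm. 4.2). This supremum is positive, and by mollification we may restrict it to $C^\infty$ functions. Fix such a $\varphi$ with $E\varphi'=1$.

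For large $K$, the $2\pi K$-periodic extension of $\varphi$ has Fourier coefficients $\hat\varphi(k/K)/(2\pi K)$, whose squared moduli sum to $O(1/K)$. The Fourier transform $\hat\varphi$ decays rapidly. Hence the partial sum over $|k|\le K^2$ and its derivative converge boundedly and pointwise to $\varphi$ and $\varphi'$. Dropping the constant term and normalizing gives $\limsup\sigma_n^2\le E\varphi^2$. Therefore $\sigma_n^2\to\sigma_*^2$. Also $\|\theta\|^2\le K\sigma_n^2$, and both $g^TG^{-1}g$ and $\hat g^T\hat G^{-1}\hat g$ are at most $K^5$.

The variables $\tanh\eta_j$ are independent, symmetric and bounded by 1. Hoeffding's inequality gives the gradient bound, with failure probability at most $2pKe^{-9L/4}\to0$.

Let $v$ lie on the segment from 0 to $\beta^{(0)}-\beta^*$. By convexity and optimality,
$$0\le Q_1(\beta^*+v)-Q_1(\beta^*)-v^T\nabla Q_1(\beta^*)\le9t\|v_{\mathcal A}\|_1-3t\|v_{\mathcal A^c}\|_1 .$$
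Thus $v\in\mathcal C$, and (A.2) gives $\|v\|\le18K\sqrt s\,t/c_0$ whenever $\|v\|_*\le\rho^{-1/4}r$. The segment therefore cannot reach the boundary of that ball, and the bound holds at its endpoint. Because $|T_0\setminus\mathcal A|\ge|\mathcal A\setminus T_0|$, the definition of $T_0$ gives $\|\beta^*_{\mathcal A\setminus T_0}\|\le2\|\beta^{(0)}-\beta^*\|\le K^2\sqrt s\,t$.

Finally, $n^{-1}\sum_i|x_i^T(\beta^{(0)}-\beta^*)|\lesssim r$. The components of $\phi$ and their first two derivatives are bounded by $K^2$. Together with Hoeffding's inequality, this gives $\|\hat G-G\|+\|\hat g-g\|\lesssim r$. The inverses of $G$ and $\hat G$ have norm at most $K$, and $g^TG^{-1}g$ is bounded away from 0. The last assertion follows. ∎

In the next two lemmas we condition on the pairs and folds. Given also the $|\eta_j|$, the signs of the $\eta_j$ are independent and uniform, where a zero receives an auxiliary random sign. Define
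$$\Delta_l=\tilde\beta_l(\mathcal A)-\beta^*,\qquad r_1=K^2\sqrt s\,t,\qquad\bar\Delta_l=1_{\mathcal E_l}\min\{1,(2-\|\Delta_l\|^2/r_1^2)_+\}\,\Delta_l .$$
By (A.3) and Lemma A.2, $\bar\Delta_l=\Delta_l$ for all $l$ with high probability. Each $\bar\Delta_l$ depends only on fold $l$, has norm at most $2r_1$, and is an odd function of the signs in that fold. In particular, it has conditional mean 0.

**Lemma A.3.** For $j\in P_l$, let $\bar\delta_j$ be the change in $\bar\Delta_l$ when the sign of $\eta_j$ is reversed. For every value of the errors and every $w$,
$$\|\bar\delta_j\|^2\lesssim\rho/n,\qquad\sum_{j\in P_l}(w^T\bar\delta_j)^2\lesssim\|w_{\mathcal A}\|^2/n .\tag{A.4}$$
For any numbers $a_i$ and functions $h_i$ with $\max_i\|h_i''\|_\infty\lesssim1$,
$$\sum_{j\in P_l}\Big[\sum_ia_i\{h_i(x_i^T\bar\Delta_l+x_i^T\bar\delta_j)-h_i(x_i^T\bar\Delta_l)\}\Big]^2\lesssim\sum_ia_i^2h_i'(x_i^T\bar\Delta_l)^2+\rho^2\|a\|^2,\tag{A.5}$$
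and likewise with $d_i$ in place of $x_i$. With high probability (unconditionally),
$$\max_l\big\{\|\Delta_l\|_\infty+\|\nabla Q_l(\beta^*+\Delta_l)\|_\infty\big\}\lesssim t .\tag{A.6}$$

*Proof.* For (A.4), we may assume $\mathcal E_l$, which is unaffected by sign changes. Drop the subscript $l$ from $\Delta_l$, and restrict vectors to the coordinates in $\mathcal A$. Let $\delta_j$ be the change in $\Delta$ when sign $j$ is reversed.

Suppose first that $\|\Delta\|\le2r_1$. Reversing sign $j$ changes the gradient by at most $2\|d_j\|/n$ in norm. Hence (A.3) gives $\|\delta_j\|^2\lesssim\rho/n$. In particular, $\|\delta_j\|\le r_1/2$ and $s\|\delta_j\|^2\le r_1^2$.

Let $W$ be the Hessian of $Q_l$ at $\beta^*+\Delta$. Subtracting the two first-order conditions and expanding $\tanh$ gives
$$nW\delta_j=\sum_{i\in P_l}B_{ij}d_i+\tau_jd_j,\qquad|B_{ij}|\le(d_i^T\delta_j)^2,\quad|\tau_j|\le2 .$$
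Let $V$ be the matrix with columns $\delta_j$. By (A.2), $\sqrt n\|V\|\lesssim1+\|B\|$. The absolute column sums of $B$ are at most $\|D\delta_j\|^2\lesssim\rho$. Its absolute row sums are at most $\|V^Td_i\|^2\le4n\rho\|V\|^2$. By (I3),
$$\sqrt n\|V\|\lesssim1+\rho\sqrt n\|V\|,$$
and so $\sqrt n\|V\|\lesssim1$.

Let $\vartheta$ and $\vartheta_j$ be the cutoff factors before and after the reversal. Then
$$\bar\delta_j=\vartheta_j\delta_j+(\vartheta_j-\vartheta)\Delta,\qquad|\vartheta_j-\vartheta|\le(2|\Delta^T\delta_j|+\|\delta_j\|^2)/r_1^2 .$$
This gives $\|\bar\delta_j\|\le10\|\delta_j\|$. Because $\sum_j\|\delta_j\|^4\le s\|V\|^2\max_j\|\delta_j\|^2\le r_1^2\|V\|^2$, it also gives $\sum_j(\vartheta_j-\vartheta)^2\le34\|V\|^2/r_1^2$. These bounds prove (A.4) in the first case.

Suppose instead that $\|\Delta\|>2r_1$. If $\|\Delta+\delta_j\|\le\sqrt2r_1$ for some $j$, then the first case, applied to the reversed configuration, gives $\|\Delta\|\le(\sqrt2+1/2)r_1$. This is a contradiction. Hence every $\bar\delta_j$ is 0, and (A.4) is proved.

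By (A.4), the matrix $(x_i^T\bar\delta_j)_{ij}$ has operator norm $\lesssim1$. Its entrywise square has row and column sums $\lesssim\rho$, and so has operator norm $\lesssim\rho$. A second-order Taylor expansion gives (A.5). The argument for $d_i$ is identical.

Each coordinate of $\bar\Delta_l$, and each coordinate of $n^{-1}\sum_{i\in P_l}d_i\tanh(\eta_i-d_i^T\bar\Delta_l)\in\mathbb R^p$, is an odd function of the signs. Its squared changes under single reversals sum to $\lesssim1/n$. For the first vector this is (A.4). For coordinate $k$ of the second, use (A.5) and note that the direct effect of reversing $\eta_j$ is at most $2|d_{jk}|/n$. Now (I1) and a union bound give (A.6). ∎

We next expand the working responses. For a component $\varphi$ of $\phi$ and $u=(u_0,\dots,u_q)$, put
$$\Gamma_\varphi(\epsilon,u)=\mathcal T\varphi(\epsilon+u_0,\dots,\epsilon+u_q)-\varphi(\epsilon)-u_1E\varphi'(\epsilon_1).$$
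For $i$ in fold $l$, let $u_{im}=x_i^T\{\beta^*-\tilde\beta_{l+1+m}(T)\}$. Because $\theta^Tg=1$, (4) can be written as
$$z_i(T)=x_i^T\beta^*+\psi(\epsilon_i)+(\hat\theta-\theta)^T\{\phi(\epsilon_i)+g\,u_{i1}\}+\sum_\varphi\hat\theta_\varphi\Gamma_\varphi(\epsilon_i,u_i).\tag{A.7}$$

Let $B_0\ge1$ bound $\chi_0$ and its first two derivatives. Because $|\varphi^{(k)}|\le K^k$, the first and second partial derivatives of the $k$th term of (3) are at most $K^2(k+1)^2B_0^k/k!$. So those of $\Gamma_\varphi$ with respect to $u$ are $O(K^2)$. Evaluating at $u=0$, we obtain $\Gamma_\varphi(\epsilon,0)=0$ and
$$\Big|\frac{\partial\Gamma_\varphi}{\partial u_m}(\epsilon,u)-1\{m=1\}\{\varphi'(\epsilon)-E\varphi'(\epsilon_1)\}\Big|\lesssim\min(1,\|u\|).\tag{A.8}$$

**Lemma A.4.** Let $\mathcal V=\mathcal V_n$ be a deterministic finite subset of $\mathbb R^p$. With high probability, for all $v\in\mathcal V$,
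$$\Big|\frac1n\sum_i(x_i^Tv)\{z_i(\mathcal A)-x_i^T\beta^*-\psi(\epsilon_i)\}\Big|\lesssim\|v\|_*\sqrt{\frac{\rho\log(K|\mathcal V|)}n}.$$

*Proof.* We may replace each $\Delta_l$ by $\bar\Delta_l$ in (A.7). Take $\|v\|_*=1$ and $a_i=x_i^Tv/\sqrt n$, so that $\sum_ia_i=0$ and $\|a\|=O(1)$. Say that $Z$ has *scale* $\lambda$ if $P(|Z|>x)\le2e^{-x^2/\lambda^2}$ for all $x>0$.

By Hoeffding's inequality, $\sum_ia_i\varphi(\epsilon_i)$ has scale $O(1)$. By (A.4) and (I1), the sum of $a_iu_{i1}$ over any one fold has scale $\lesssim1$. In (A.7), these sums are multiplied by factors that are $\lesssim\sqrt\rho$ with high probability. It remains to treat
$$Z=\sum_{i\in\text{fold }l}a_i\Gamma_\varphi(\epsilon_i,u_i).$$

We always have $\sum_i\|u_i\|^2\lesssim N$. Therefore (A.1) gives
$$\sum_ia_i^2\min(1,\|u_i\|^2)\lesssim\rho .\tag{A.9}$$
Let $\gamma(u)=E\Gamma_\varphi(\epsilon_1,u)$ and $Z'=\sum_{i\in\text{fold }l}a_i\gamma(u_i)$. Given the other folds, $Z-Z'$ is a sum of independent centered terms. The term $u_{i1}E\varphi'$ cancels in this difference, so the $i$th term is $\lesssim|a_i|\min(1,\|u_i\|)$ in absolute value. By (A.9), $Z-Z'$ has scale $\lesssim\sqrt\rho$.

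Now condition on the $|\eta_j|$ in the other folds. By (A.8), $\|\nabla\gamma(u)\|\lesssim\min(1,\|u\|)$. Apply (A.5) to each of those folds, and then use (A.9) and (I1). This shows that $Z'-EZ'$ has scale $\lesssim\sqrt\rho$.

To bound $EZ'$, first suppose that $\chi$ in (3) is replaced by the identity. The variables $u_{i0},\dots,u_{iq}$ are independent, have mean 0, and are independent of $\epsilon_i$. Given $\epsilon_i$ and $u_{i0}$, the expectation of (3) is then
$$\sum_{k=0}^q\varphi^{(k)}(\epsilon_i+u_{i0})\frac{(-u_{i0})^k}{k!}.$$
By Taylor's theorem, this is within $(K|u_{i0}|)^{q+1}$ of $\varphi(\epsilon_i)$. Put $Y_i=2K\max_m|u_{im}|$. Restoring $\chi$ changes nothing if $Y_i\le1$, and otherwise changes (3) by at most $2\sum_{k\le q}Y_i^k/k!\le2eY_i^{q+1}$. Hence $|E\gamma(u_i)|\le7EY_i^{q+1}$.

Let $H_i=\|x_{i,\mathcal A}\|^2/n$, so that $H_i\le\rho$ and $\sum_iH_i\le s$. By (A.4) and (I1), each $u_{im}$ has scale $\lesssim\sqrt{H_i}$. Integrating the tail and using $q+1<K$ gives $EY_i^{q+1}\le(K^cH_i)^{(q+1)/2}$ for a numerical $c$. By the Cauchy–Schwarz inequality,
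$$(EZ')^2\lesssim\sum_i(K^cH_i)^{q+1}\lesssim s(K^c\rho)^q\lesssim\rho .$$
The last step uses $s\le e^K$ and $K^c\rho\le e^{-2}$, which give $s(K^c\rho)^{q-1}\le1$ for large $n$. A union bound over the $O(K^3|\mathcal V|)$ sums completes the proof. ∎

For a candidate model $T$, define $\operatorname{dist}(T)=\|\beta^*_{\mathcal A\setminus T}\|+t\,|T\triangle\mathcal A|^{1/2}$.

**Lemma A.5.** With high probability, simultaneously for all $v$ and all $T$ with $|T\cup\mathcal A|\le2s$ and $\operatorname{dist}(T)\le K^8\sqrt s\,t$,
$$\big|v^TX^T\{z(T)-z(\mathcal A)\}\big|/n\lesssim\sqrt\rho\,\operatorname{dist}(T)\,\|v\|_* .$$

*Proof.* Work on the events of Lemmas A.1(ii) and A.2 and of (A.6). Assume also the conclusion of Lemma A.1(i) for the $2K^3$ families of multipliers
$$\xi_i=1\{i\in\text{fold }l\}\{\varphi'(\epsilon_i)-E\varphi'(\epsilon_1)\}/(2K).$$
The rest of the argument is deterministic.

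Let $b$ be obtained from $\tilde\beta_l(\mathcal A)$ by setting the coordinates outside $T$ to 0. By (A.6), $\|b-\tilde\beta_l(\mathcal A)\|\lesssim\operatorname{dist}(T)$. The gradient of $Q_l$ at $\tilde\beta_l(\mathcal A)$ vanishes on $\mathcal A$, and its other coordinates are $\lesssim t$. Because $0\preceq\nabla^2Q_l\preceq2C$, it follows that $\|\nabla_TQ_l(b)\|\lesssim\operatorname{dist}(T)$. Then (A.3) gives
$$\|\tilde\beta_l(T)-\tilde\beta_l(\mathcal A)\|_*\lesssim\operatorname{dist}(T).$$

Let $u_i$ and $u_i'$ correspond to $\mathcal A$ and $T$ in (A.7). We have shown that
$$\sum_i\|u_i'-u_i\|^2\lesssim n\operatorname{dist}(T)^2,\qquad\sum_i(\|u_i\|+\|u_i'\|)^2\lesssim N .$$
By (A.8), the difference $\Gamma_\varphi(\epsilon_i,u_i')-\Gamma_\varphi(\epsilon_i,u_i)$ equals $\{\varphi'(\epsilon_i)-E\varphi'\}(u_{i1}'-u_{i1})$ plus a remainder of absolute value $\lesssim\min(1,\|u_i\|+\|u_i'\|)\|u_i'-u_i\|$. Multiply by $x_i^Tv/n$ and sum over $i$. Lemma A.1(i), applied fold by fold, bounds the main term as required. The Cauchy–Schwarz inequality and (A.1) bound the remainder. The only other term of (A.7) that depends on $T$ is linear in $u_{i1}$, with coefficient $|(\hat\theta-\theta)^Tg|\lesssim\sqrt\rho$. ∎

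### Proof of Theorem 2

Lemma A.2 gives $\hat\sigma\to_p\sigma_*$. Let $\beta^o$ be the least squares fit of $z(\mathcal A)$ on the predictors in $\mathcal A$, extended by zeros. Put $\zeta=X^T\{z(\mathcal A)-X\beta^o\}/n$, so that $\zeta_{\mathcal A}=0$. We first study $\beta^o$ and then show that the algorithm finds it.

*Step 1: The oracle fit.* Each $\zeta_j$ with $j\notin\mathcal A$, and each $\beta_j^o-\beta_j^*$ with $j\in\mathcal A$, has the form
$$v_j^TX^T\{z(\mathcal A)-X\beta^*\}/n,$$
where $v_j$ is deterministic and supported in $\mathcal A\cup\{j\}$. For $j\notin\mathcal A$, $Xv_j$ is the residual of column $j$ after projection on $X_{\mathcal A}$, so $v_j^TCv_j\le1$. For $j\in\mathcal A$, $v_j$ is a column of $C_{11}^{-1}$, so $v_j^TCv_j\le1/\kappa$. In both cases, (b) gives $\|v_j\|_*=O(1)$.

Because the columns are centered, $\sum_i(x_i^Tv_j)\psi(\epsilon_i)$ is unchanged when $\psi$ is centered. Also $\|\psi\|_\infty\lesssim1$. Apply Bernstein's inequality to the terms with $|x_i^Tv_j|\le R\|v_j\|_*$, and Hoeffding's inequality to the others. Because $Rt\lesssim\sqrt\rho$, we obtain, for $0<x\le L$ and with probability at least $1-4e^{-x}$,
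$$\Big|\frac1n\sum_i(x_i^Tv_j)\psi(\epsilon_i)\Big|\le\sqrt{2x/n}\,\big\{\sigma_n(v_j^TCv_j)^{1/2}+K^c\sqrt\rho\big\}.$$
Take $x=L$ for $j\notin\mathcal A$ and $x=\log(p_0K)$ for $j\in\mathcal A$. The total failure probability is at most $8/K$. Apply Lemma A.4 separately to these two sets of vectors, and use Lemma A.2 and $\mu\ge1/K$. With high probability,
$$\|\zeta\|_\infty\le\min(1+\mu,\,3/2)\,\nu,\qquad\|\beta^o-\beta^*\|_\infty\le(1+o(1))\,\hat\sigma\sqrt{\frac{2\log(p_0K)}{\kappa n}} .\tag{A.10}$$
By (6), it follows that
$$\min_{j\in\mathcal A}|\beta_j^o|\ge(1+3\mu)\nu .\tag{A.11}$$

*Step 2: One iteration.* Work on (A.10), (A.11) and the events of Lemmas A.2 and A.5. Put $x_0=\mu\nu\sqrt{2s}$. For $0\le x\le x_0$, call $T$ *$x$-close* if
$$|T\cup\mathcal A|\le2s,\qquad\mu\nu|T\triangle\mathcal A|^{1/2}\le x,\qquad\|\beta^*_{\mathcal A\setminus T}\|\le K^6x .$$
We have $K^{-7/2}t\le\mu\nu\le O(K)t$. Hence $T_0$ is $x_0$-close, by Lemma A.2, and every $x$-close set satisfies $\operatorname{dist}(T)\le2K^6x\le K^8\sqrt s\,t$. We claim that one iteration takes an $x$-close set $T$ to a $0.6x$-close set $T'$.

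Let $\hat b$ be any solution of (5) for $T$. Put $h=\hat b-\beta^o$ and $e=X^T\{z(T)-z(\mathcal A)\}/n$. By Lemma A.5, $|e^Tv|\le\varepsilon_nx\|v\|_*$ for all $v$, where $\varepsilon_n\lesssim\sqrt\rho$. The Karush–Kuhn–Tucker conditions read
$$Ch=\zeta+e-3\nu\varsigma,$$
where $\varsigma_T=0$ and $\varsigma_j$ is a subgradient of $|\cdot|$ at $\hat b_j$ for $j\notin T$. Outside $T\cup\mathcal A$, we have $\varsigma_jh_j=|h_j|$. Multiplying by $h^T$ and using (A.10) gives
$$h^TCh+\tfrac32\nu\|h_{(T\cup\mathcal A)^c}\|_1\le3\nu|T\triangle\mathcal A|^{1/2}\|h\|+\varepsilon_nx\|h\|_* .$$
Because $\varepsilon_nx=o(\nu\sqrt s)$, this implies $\|h\|_1\le(3\sqrt2+o(1))\sqrt s\|h\|$. Thus $h\in\mathcal C$, and (b) yields
$$\kappa\|h\|\le(3/\mu+6\varepsilon_n)x .\tag{A.12}$$

The vector that is thresholded is $\check b=\beta^o+\zeta+e'$, where $e'=e+(\mathrm{Id}-C)h$. For every $U$ with $|U|\le s$, (A.12) and $\mu\ge36\omega/\kappa$ give
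$$\|e'_U\|\le2\varepsilon_nx+6\omega\|h\|\le(1/2+o(1))x\le0.6x .$$
By (A.10) and (A.11), $|e_j'|\ge\mu\nu$ for each $j\in T'\triangle\mathcal A$. If there were $s$ such indices, we would have $\mu\nu\sqrt s\le0.6\mu\nu\sqrt{2s}$, which is false. So $|T'\cup\mathcal A|\le2s$, and taking $U=T'\triangle\mathcal A$ gives $\mu\nu|T'\triangle\mathcal A|^{1/2}\le0.6x$. Finally, for $j\in\mathcal A\setminus T'$,
$$|\beta_j^*|\le|e_j'|+(1+2\mu)\nu+2\kappa^{-1/2}\nu\le K^2|e_j'| .$$
Hence $\|\beta^*_{\mathcal A\setminus T'}\|\le0.6K^2x$, and the claim is proved.

*Step 3: Conclusion.* Because $s\le e^K$ and $0.6\sqrt e<1$, we have $0.6^Kx_0<\mu\nu$ for large $n$. Thus $T_K=\mathcal A$. This set is 0-close, so (A.12) gives $\hat\beta=\beta^o$. Together with (A.11), this proves part 1.

For part 2, let $v=C_{11}^{-1}u/(u^TC_{11}^{-1}u)^{1/2}$, extended by zeros. Then $v^TCv=1$ and $\|v\|_*=O(1)$. By Lemma A.4, the statistic in part 2 equals
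$$n^{-1/2}\sum_i(x_i^Tv)\{\psi(\epsilon_i)-E\psi(\epsilon_1)\}+o_p(1).$$
The summands are independent, centered and $\lesssim\sqrt\rho$ in absolute value. Their variances add up to $\operatorname{var}\psi(\epsilon_1)$, which tends to $\sigma_*^2$. Lindeberg's theorem gives the result when $\sigma_*>0$, and Chebyshev's inequality gives it when $\sigma_*=0$.

Part 3 follows from Lemma A.4 with $\mathcal V=\{v_j:j\in\mathcal A\}$, because $\log(Kp_0)\le2K$. ∎

### Proof of Corollary 1

On $\mathcal C$, we have $v^TCv\ge(1-36\omega)\|v\|^2$. So for every fixed $\kappa\in[1/2,1)$, condition (b) holds for large $n$, and $\mu\ge36\omega/\kappa$. Also $\log K=o(\log p)$ and $\mu\to0$. If $\kappa$ is close enough to 1 and $\bar\sigma$ is close enough to $\sigma_*$, then the right side of (6) is eventually below $(1+\delta)b^*$. The converse is part 2 of Theorem 1. It applies because $\log p\le N=o(n)$ and the entries of $C-\mathrm{Id}$ are bounded by $\omega$. ∎

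### Proof of Corollary 2

Condition (b) holds for large $n$ because $C^\infty$ is positive definite. The number $N$ is fixed, so $\rho\le N\max_i\|x_i\|^2/n\to0$. If $K$ grows slowly enough, then (c) holds and the right side of (6) tends to 0. Apply Theorem 2 and the Cramér–Wold device. ∎

### Proof of Proposition 1

First consider the raw predictors. Bernstein's inequality for subexponential variables and the nets used in Lemma A.1 give
$$\sup_{u,v\in\mathcal S}\Big|\frac1n\sum_i(x_i^Tu)(x_i^Tv)-u^T\Sigma v\Big|=O_p(r),\qquad\sup_{v\in\mathcal S}|\bar x^Tv|=O_p(r).$$
For fixed $v\in\mathcal S$ and $|J|=N$, the sum $\sum_{i\in J}(x_i^Tv)^2$ is $O(N+x)$ with probability at least $1-e^{-x}$. A union bound over the nets and the at most $(en/N)^N$ sets $J$ gives
$$\rho=O_p\{r^2\log(e/r^2)\}=O_p(r).$$

Centering changes $\sqrt\rho$ by $O_p(r^2)$, and the standardizing factors are $1+O_p(r)$ uniformly over columns. The operator norm of $\Sigma$ is bounded. So the final design satisfies $\rho=O_p(r)$ and $\sup_{u,v\in\mathcal S}|u^T(C-\Sigma)v|=O_p(r)$. Because $\|v\|_*\le6\|v\|$ on $\mathcal C$, this gives (b) and the assertion about $\omega$. By (7), there is a sequence $K\to\infty$ with $K\ge\log s$ and $K^{a_0}r\to0$, which gives (c). ∎

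## REFERENCES

Bellec, P. C., Lecué, G., and Tsybakov, A. B. (2018), "Slope Meets Lasso: Improved Oracle Bounds and Optimality," *The Annals of Statistics*, 46, 3603–3642.

Bickel, P. J. (1982), "On Adaptive Estimation," *The Annals of Statistics*, 10, 647–671.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford: Oxford University Press.

Bradic, J., Fan, J., and Wang, W. (2011), "Penalized Composite Quasi-Likelihood for Ultrahigh Dimensional Variable Selection," *Journal of the Royal Statistical Society*, Ser. B, 73, 325–349.

Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018), "Variable Selection With Hamming Loss," *The Annals of Statistics*, 46, 1837–1875.

Chatterjee, S. (2005), "A Simple Invariance Theorem," arXiv:math/0508213.

——— (2007), "Stein's Method for Concentration Inequalities," *Probability Theory and Related Fields*, 138, 305–321.

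Cox, D. D. (1985), "A Penalty Method for Nonparametric Estimation of the Logarithmic Derivative of a Density Function," *Annals of the Institute of Statistical Mathematics*, 37, 271–288.

Fan, J., Fan, Y., and Barut, E. (2014), "Adaptive Robust Variable Selection," *The Annals of Statistics*, 42, 324–351.

Fan, J., and Li, R. (2001), "Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties," *Journal of the American Statistical Association*, 96, 1348–1360.

Fan, J., Liu, H., Sun, Q., and Zhang, T. (2018), "I-LAMM for Sparse Learning: Simultaneous Control of Algorithmic Complexity and Statistical Error," *The Annals of Statistics*, 46, 814–841.

Feng, O. Y., Kao, Y.-C., Xu, M., and Samworth, R. J. (2024), "Optimal Convex M-Estimation via Score Matching," arXiv:2403.16688.

Foucart, S. (2011), "Hard Thresholding Pursuit: An Algorithm for Compressive Sensing," *SIAM Journal on Numerical Analysis*, 49, 2543–2563.

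Genovese, C. R., Jin, J., Wasserman, L., and Yao, Z. (2012), "A Comparison of the Lasso and Marginal Regression," *Journal of Machine Learning Research*, 13, 2107–2143.

Huang, J., Ma, S., and Zhang, C.-H. (2008), "Adaptive Lasso for Sparse High-Dimensional Regression Models," *Statistica Sinica*, 18, 1603–1618.

Huber, P. J. (1973), "Robust Regression: Asymptotics, Conjectures and Monte Carlo," *The Annals of Statistics*, 1, 799–821.

——— (1981), *Robust Statistics*, New York: Wiley.

Koltchinskii, V., and Li, M. (2023), "Functional Estimation in High-Dimensional and Infinite-Dimensional Models," arXiv:2310.16129.

Loh, P.-L. (2021), "Scale Calibration for High-Dimensional Robust Regression," *Electronic Journal of Statistics*, 15, 5933–5994.

Mammen, E. (1989), "Asymptotics With Increasing Dimension for Robust Regression With Applications to the Bootstrap," *The Annals of Statistics*, 17, 382–400.

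Ndaoud, M. (2020), "Scaled Minimax Optimality in High-Dimensional Linear Regression: A Non-Convex Algorithmic Regularization Approach," arXiv:2008.12236.

Ndaoud, M., and Tsybakov, A. B. (2020), "Optimal Variable Selection and Adaptive Noisy Compressed Sensing," *IEEE Transactions on Information Theory*, 66, 2517–2532.

Pötscher, B. M., and Schneider, U. (2009), "On the Distribution of the Adaptive LASSO Estimator," *Journal of Statistical Planning and Inference*, 139, 2775–2790.

Stone, C. J. (1975), "Adaptive Maximum Likelihood Estimators of a Location Parameter," *The Annals of Statistics*, 3, 267–284.

Wang, L., Peng, B., Bradic, J., Li, R., and Wu, Y. (2020), "A Tuning-Free Robust and Efficient Approach to High-Dimensional Regression," *Journal of the American Statistical Association*, 115, 1700–1714.

Zhang, T. (2013), "Multi-Stage Convex Relaxation for Feature Selection," *Bernoulli*, 19, 2277–2293.

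Zou, H. (2006), "The Adaptive Lasso and Its Oracle Properties," *Journal of the American Statistical Association*, 101, 1418–1429.

Zou, H., and Yuan, M. (2008), "Composite Quantile Regression and the Oracle Model Selection Theory," *The Annals of Statistics*, 36, 1108–1126.

Zou, H., and Zhang, H. H. (2009), "On the Adaptive Elastic-Net With a Diverging Number of Parameters," *The Annals of Statistics*, 37, 1733–1751.
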